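# Relay Side Information and the Speed of Approach to the Source-Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal relay with side information helps to deliver $m$ source samples losslessly. Gündüz, Erkip, Goldsmith and Poor showed that decode-and-forward (DF) achieves the source-channel capacity $r$ when the channel and the side information are degraded in the same order. We study the *redundancy*, the number of channel uses needed beyond $m/r$. Its order is determined for a binary source, two noiseless hops with no spare capacity, nontrivial side information at the relay only, and error probability $m^{-a}$ with $a>0$ fixed. If the side information is equivalent to an erased copy of the source, the optimal redundancy is $\Theta(m^{2/3})$, while the best DF code needs $\Theta(m^{2/3}\log^{1/3}m)$. For all other side information it is $\Theta(\sqrt{m\log m})$. At a sufficiently small fixed error probability, the two cases give $m^{2/3+o(1)}$ and $\Theta(\sqrt m)$. Under a single-letter condition on the side information, the square-root upper bound extends to the DF rate of any discrete memoryless single-relay channel.

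## I. Introduction

A relay that decodes before it forwards spends part of the transmission waiting. Block Markov coding [2] shortens the wait by dividing the data into blocks, but each block then needs its own margin against statistical fluctuations. Both losses disappear in the limit that defines capacity. Gündüz, Erkip, Goldsmith and Poor [1] used this method to transmit a source to terminals with correlated side information. They gave two DF schemes with different delays, and proved that both achieve the source-channel capacity of a physically degraded network whose side information is degraded in the same order.

Here we ask how far the total transmission time of such schemes can be reduced. To isolate the role of the side information we first take both hops to be noiseless. All the randomness is then present before transmission begins, and the relay sees its whole side information in advance. Blocks of equal length give a redundancy of $O(m^{2/3}\log^{1/3}m)$, whereas each cut taken alone requires only a square-root term.

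For binary sources and hops with no spare capacity, we show that the side information decides which exponent is correct. With erased side information, no code with small error probability improves on the exponent $2/3$. The logarithm can nevertheless be removed, by letting the relay report some source symbols that it has observed but has not been sent. At polynomially small error probability this beats every DF code in order of growth, although DF achieves capacity. With any other nontrivial side information, a suitable ordering of the transmission gives the exponent $1/2$.

The closest earlier work we know is that of Fong and Tan [3]. They showed that the back-off from the $\varepsilon$-capacity of the Gaussian degraded relay channel, under expected power constraints, is $O(n^{4/5})$ in $n$ uses, and left its order open. Their model has no side information. Second-order terms for single-hop source coding with side information are studied in [4], [5], and streaming versions in [6], [7]. In cascade source coding [8] the relay receives its entire input before transmitting, so the present question does not arise.

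Our codes combine successive refinement with side information [9] and Johnson's two-stage scheduling [10]. The trade-off between $I(U;S_0)$ and $I(U;S_0|S_1)$ that they exploit is the one that governs common randomness generation [11], [12]. The converse uses Kaspi's auxiliary variables [13], the Csiszár sum identity [14], conditioning on success as in [15], the device of revealing a few random coordinates [16], and the Margulis–Russo differentiation formula [17]. Its main step shows that a small redundancy forces the relay's posterior to stay close to a product distribution throughout the transmission.

Section II defines the problem, and Section III develops the scheduling tools. Section IV states the results for two noiseless hops, and Section V treats noisy relay channels. Section VI concludes. The longer proofs are in the Appendices.

All alphabets are finite and logarithms are natural. We write $y^+=\max(y,0)$, $y^-=\max(-y,0)$, $X_k^m=(X_k,\ldots,X_m)$ and $X^k=X_1^k$. Throughout, $a>0$ is fixed, $m$ is sufficiently large, and $m^{-a}\le\varepsilon\le1/2$. Implied constants may depend on the source, the network and $a$, but not on $m$ or $\varepsilon$.

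## II. Problem Setup

We use the single-relay model of [1]. The source terminal $T_0$, the relay $T_1$ and the destination $T_2$ observe the components $S_0^m,S_1^m,S_2^m$ of an i.i.d. sequence of triples. They are connected by a discrete memoryless (DM) channel $p(y_1,y_2|x_0,x_1)$.

**Definition 1.** In an $(m,n,\varepsilon)$ code, the $n$ inputs of $T_0$ are a function of $S_0^m$. Each relay input is a function of $S_1^m$ and the relay's earlier outputs. From $S_2^m$ and its $n$ outputs, the destination forms an estimate with $\Pr\{\hat S_0^m\ne S_0^m\}\le\varepsilon$.

**Definition 2.** The code is a *DF code* if, for some function $f$, the relay's input sequence $X_1^n$ satisfies
$$\Pr\{\hat S_0^m\ne S_0^m\ \text{ or }\ X_1^n\ne f(S_0^m)\}\le\varepsilon .$$

This definition covers both schemes of [1], and any scheme in which the relay reliably decodes functions of the source and transmits functions of those. Randomization does not help in either definition, since the random choices can be fixed.

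**Definition 3.** A *balanced two-hop network* consists of noiseless links $T_0\to T_1$ and $T_1\to T_2$ of positive rates $R_1$ and $R_2$, where $S_2$ is constant, $0<H(S_0|S_1)<H(S_0)$, and
$$\frac{R_1}{H(S_0|S_1)}=\frac{R_2}{H(S_0)}=r .$$
Link $k$ carries $\lfloor tR_k/\log2\rfloor$ bits in its first $t$ uses. The *redundancy* $\Delta^*(m,\varepsilon)$ is the minimum of $n-m/r$ over $(m,n,\varepsilon)$ codes. The minimum over DF codes is $\Delta^*_{\rm DF}(m,\varepsilon)$.

When each link carries a whole number of bits per use, this is a physically degraded DM network, and $r$ is its source-channel capacity by [1, Theorem 2]. One example has fair source bits, each erased at the relay with probability $1/2$, and links of one and two bits per use. Here $r=2$.

**Definition 4.** The side information is *of erasure type* if every posterior $P_{S_0|S_1=s}$ is either a point mass or the prior $P_{S_0}$.

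In this case, a copy of $S_0$ erased with some probability $p$, independently of $S_0$, is a sufficient statistic for $S_1$. Each of the two observations can be simulated from the other, so we identify them.

## III. Two Noiseless Hops: What to Send First

Our codes send a sequence of *packets*. Packet $j$ occupies the source's transmitter for a duration $\alpha_j$, and afterwards the relay's transmitter for a duration $\beta_j$. The relay starts a packet once it has received it and has finished the preceding one. By induction, the total duration is
$$\max_k\Big(\sum_{j\le k}\alpha_j+\sum_{j\ge k}\beta_j\Big).\tag{1}$$
Lengthening the slots increases (1) by at most the sum of the extensions. We can therefore evaluate (1) with nominal durations and add the margins afterwards.

A source block may be split into a coarse description and a refinement. We use the following standard form of this construction.

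**Lemma 1.** Let $U\to S_0\to(S_1,S_2)$ be a Markov chain whose nonzero joint probabilities are at least $e^{-\lambda}$, with $\lambda\ge1$. Let $0<\gamma\le1/2$, $L\ge\log(1/\gamma)$ and $\sigma=C\lambda\sqrt{L\log(1/\gamma)}$, where $C$ is a large absolute constant. There is a random code that selects a codeword $U^L$ from $S_0^L$ such that, outside an event of probability at most $\gamma$, the following hold for $i=1,2$:

1. $(U^L,S_0^L,S_1^L,S_2^L)$ coincides with a suitably coupled i.i.d. sample.
2. From $S_i^L$, terminal $T_i$ can list at most $e^{LI(U;S_0|S_i)+\sigma}$ indices, including the selected one.
3. From $(U^L,S_i^L)$, it can list at most $e^{LH(S_0|U,S_i)+\sigma}$ sequences, including $S_0^L$.

*Proof.* By Hoeffding's inequality, each information density $\imath$ and each conditional self-information used below is within $\sigma/5$ of its mean, except with probability $\gamma/20$. Draw $\lceil e^{LI(U;S_0)+2\sigma/5}\rceil$ codewords from $P_U^L$. Scan them in order, accepting $u^L$ with probability
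$$\exp\{\imath(u^L;S_0^L)-LI(U;S_0)-\sigma/5\}$$
if this is at most one, and rejecting it otherwise. The first accepted word has law $P_{U|S_0}^L$ conditioned on this inequality. No word is accepted with probability at most $\gamma/20+\exp(-e^{\sigma/5})$. This gives the coupling.

For the first list, take the codewords with $\imath(u^L;S_i^L)\ge LI(U;S_i)-\sigma/5$. Their expected number is at most $2e^{LI(U;S_0|S_i)+3\sigma/5}$, and Markov's inequality applies. For the second, take the sequences of conditional probability at least $e^{-LH(S_0|U,S_i)-\sigma}$. ∎

On a noiseless link, a random bin index of $\log(\text{list size})+\log(1/\gamma)$ nats resolves a list with error probability at most $\gamma$. Define
$$h_i(U)=\frac{I(U;S_0|S_i)}{H(S_0|S_i)}=1-\frac{H(S_0|U,S_i)}{H(S_0|S_i)} .$$
We measure durations in units of $1/r$ channel uses. In a balanced network, the nominal durations $(\alpha,\beta)$ for a block of length $L$ are $(h_1L,h_2L)$ for its coarse packet and $((1-h_1)L,(1-h_2)L)$ for its refinement. A *plain* packet, which carries the whole block and corresponds to constant $U$, has durations $(L,L)$. Each margin is $O(\sigma)$.

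Plain packets of a common length $L$, with $\gamma=m^{-a-1}$, give redundancy $O(L+m\sqrt{\log m/L})$. Optimizing $L$ yields
$$\Delta^*_{\rm DF}(m,\varepsilon)=O(m^{2/3}\log^{1/3}m).\tag{2}$$

Call $U$ a *head start* if $h_1(U)<h_2(U)$. Its coarse packets reach the relay faster than they leave, and the resulting backlog keeps the second link busy while longer blocks arrive.

**Lemma 2.** For a binary source in a balanced two-hop network, a head start exists if and only if the side information is not of erasure type.

*Proof.* With erasure probability $p$ we have $I(U;S_0|S_1)=pI(U;S_0)$ and $H(S_0|S_1)=pH(S_0)$. Hence $h_1=h_2$ for every $U$.

In general, call a value of $S_1$ ambiguous if it is possible under both source symbols. Let $e_x$ be the probability of an ambiguous value given $S_0=x$, and label the symbols so that $e_1\ge e_0$. Erase the ambiguous values, together with a suitable random fraction of the values that identify $0$. This degrades $S_1$ to a copy of $S_0$ with erasure probability $e_1$. Thus $H(S_0|S_1)\le e_1H(S_0)$. Equality requires the two observations to give the same posterior almost surely, so the inequality is strict unless $S_1$ is of erasure type.

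Let $q=\Pr\{S_0=1\}$, and obtain $U$ from $S_0$ by changing a $1$ to $0$ with probability $\eta$. As $\eta\to0$,
$$H(S_0|U)=q\eta\log\tfrac1\eta+O(\eta),\qquad H(S_0|U,S_1)=e_1q\eta\log\tfrac1\eta+O(\eta).\tag{3}$$
The strict inequality therefore gives $1-h_1>1-h_2$ for small $\eta$. ∎

## IV. Main Results

The absence of a head start does not by itself limit an arbitrary code, which need not use blocks or decode anything at the relay. The first theorem applies to all codes.

**Theorem 1.** Consider a balanced two-hop network with a binary source and side information of erasure type. There are $c,\varepsilon_0>0$ such that, for large $m$ and $m^{-a}\le\varepsilon\le\varepsilon_0$,
$$\Delta^*(m,\varepsilon)\ge c\,m^{2/3}\Big(\frac{\log(1/\varepsilon)}{\log m}\Big)^{1/3},\qquad \Delta^*_{\rm DF}(m,\varepsilon)\ge c\,m^{2/3}\log^{1/3}\frac1\varepsilon .$$

**Theorem 2.** For the same networks and $\varepsilon\ge m^{-a}$, we have $\Delta^*(m,\varepsilon)=O(m^{2/3})$.

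The proofs are in Appendices A and B. Together with (2), they give
$$\Delta^*(m,m^{-a})=\Theta(m^{2/3}),\qquad \Delta^*_{\rm DF}(m,m^{-a})=\Theta(m^{2/3}\log^{1/3}m).$$
At this error probability, equal blocks are order-optimal among DF codes, but DF codes are not order-optimal. For fixed $\varepsilon\le\varepsilon_0$, our bounds on $\Delta^*$ differ by a factor of order $\log^{1/3}m$. They still determine the exponent, and show that the network has no finite dispersion.

The gain in Theorem 2 comes from making part of the source sparse. Given a nearly exact description of a block, the relay can see some of the description's errors in its own side information. It reports these while it waits for the first long block. Reporting the errors in two batches wastes only a constant number of bits per error, whereas each error is worth order $\log m$ bits.

**Theorem 3.** Consider a balanced two-hop network with a binary source and side information not of erasure type. There is $\varepsilon_0>0$ such that, for $m^{-a}\le\varepsilon\le\varepsilon_0$, both $\Delta^*(m,\varepsilon)$ and $\Delta^*_{\rm DF}(m,\varepsilon)$ are $\Theta(\sqrt{m\log(1/\varepsilon)})$.

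*Proof.* Fix a head start $U$, and choose $\rho>1$ with $\rho h_1\le h_2$ and $\rho(1-h_2)\le1-h_1$. Divide the source into blocks of lengths $L_k=L_1\rho^{k-1}$, $k=1,\ldots,k_0$, with $L_1=\Theta(\sqrt m)$. Rounding costs $O(\log m)$. Send the coarse packets in increasing order of length, followed by the refinements in decreasing order.

Successive terms in (1) differ by $\alpha_{k+1}-\beta_k$. They are nonincreasing over the coarse packets and nondecreasing over the refinements. The maximum is therefore attained at the first or last packet, and is at most $m+L_1$. Take $\gamma_k=c'\varepsilon2^{k-k_0}$ for block $k$, with $c'$ a small constant. The total error probability is at most $\varepsilon$, and the margins sum to
$$O\Big(\sum_k\sqrt{L_k\log(1/\gamma_k)}\Big)=O\big(\sqrt{m\log(1/\varepsilon)}\big).$$
Once the random choices are fixed, this is a DF code.

For the converse, at most $e^{nR_1}$ source sequences are decoded correctly for each value of $S_1^m$. Hence
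$$\Pr\{-\log P(S_0^m|S_1^m)\ge nR_1+\log(1/\varepsilon)\}\le2\varepsilon .$$
The variance $V$ of $\log P(S_0|S_1)$ is positive. Otherwise the nonzero posterior probabilities would all be $1$ or all be $1/2$, contrary to Definition 3. Cramér's theorem [18] states that tails of standardized sums of $m$ bounded i.i.d. variables are asymptotic to Gaussian tails at thresholds $o(m^{1/6})$. Applying it at the threshold $\sqrt{\log(1/\varepsilon)}$ gives, for small $\varepsilon_0$,
$$nR_1+\log(1/\varepsilon)\ge mH(S_0|S_1)+\sqrt{mV\log(1/\varepsilon)} .\qquad∎$$

## V. Extension to Noisy Relay Channels

A head start is a property of the source and the side information alone. It remains useful when the channel is noisy and the two transmitters cooperate coherently.

**Theorem 4.** Consider any DM single-relay channel and any finite source with $H(S_0|S_i)>0$ for $i=1,2$. Fix $p(x_0,x_1)$ such that
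$$r=\min\Big\{\frac{I(X_0;Y_1|X_1)}{H(S_0|S_1)},\ \frac{I(X_0,X_1;Y_2)}{H(S_0|S_2)}\Big\}>0 .$$
If $h_1(U)<h_2(U)$ for some $U\to S_0\to(S_1,S_2)$, then for $m^{-a}\le\varepsilon\le1/2$ there are $(m,n,\varepsilon)$ DF codes with
$$n\le m/r+O\big(\sqrt{m\log(1/\varepsilon)}\big).$$

The proof is in Appendix C. The condition holds whenever $P_{S_0S_1}$ and $P_{S_0S_2}$ have no zero entries and $H(S_0|S_1)<H(S_0|S_2)$. Indeed, obtain $U$ by changing a source symbol of probability $q$ into another symbol with probability $\eta$. Then $H(S_0|U,S_i)=q\eta\log(1/\eta)+O(\eta)$ for both $i$, so $h_1<h_2$ for small $\eta$. For these sources, the single-relay capacity of [1, Theorem 2], when positive, is approached with square-root redundancy.

## VI. Conclusion

Relay side information affects the capacity of the networks studied here only through a conditional entropy, but its finer structure decides how quickly that capacity can be approached. For binary sources on balanced noiseless hops, erasure-type side information gives the exponent $2/3$ and all other side information gives $1/2$. At polynomially small error probability we have determined the exact orders, which separate DF from unrestricted coding in the erasure case. We have not closed the factor $\log^{1/3}m$ at fixed error probability, proved a converse for large $\varepsilon$, or classified nonbinary sources.

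## Appendix A. Proof of Theorem 1: Near-Product Posteriors and Perturbed Erasures

Channel symbols do not appear in this appendix. We write $X=(X_1,\ldots,X_m)$ for the source, $Y$ for the side information, and $E$ for the vector of erasure indicators. Under the true law $P$, the $X_i$ are Bernoulli$(q)$ with entropy $H$, and the $E_i$ are Bernoulli$(p)$. Thus $R_2=rH$ and $R_1=pR_2$.

Fix an $(m,n,\varepsilon)$ code. Let $A_t$ and $B_t$ be the bits sent on the two links through time $t$. Then $A_t$ is a function of $X$, and $B_t$ is a function of $(A_t,Y)$. Put
$$\Delta=\max\{n-m/r,\ m^{3/5}\},\qquad \kappa=\log^2m .$$
We may assume $\Delta\le m^{3/4}$, since otherwise there is nothing to prove.

Let $\omega(y)=\min(|y|,y^2)$. For distributions $\mu,\nu$ and $y=\log(\mu/\nu)$, we will use
$$\mathbb E_\mu y^+\le D(\mu\|\nu)+1,\qquad \mathbb E_\mu\omega(y)\le3D(\mu\|\nu),\qquad \mathbb E_\mu(y^-)^2\le2D(\mu\|\nu).\tag{4}$$
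These follow from $\mathbb E_\mu e^{-y}\le1$, $y^-\le e^{-y}$, and $y-1+e^{-y}\ge\max\{\omega(y)/3,(y^-)^2/2\}$.

### 1) The success event

For a general code put $N=(R_2+2)\Delta$. Let $\mathcal B(x)$ be the set of second-link strings decoded as $x$ if this set has at most $e^N$ elements, and let it be empty otherwise. At most $e^{nR_2-N}\le e^{mH-2\Delta}$ sequences $x$ fall in the second case. For a DF code, instead put $N=0$ and $\mathcal B(x)=\{f(x)\}$.

Let $G$ be the event that decoding is correct, $B_n\in\mathcal B(X)$, and $P(X|Y)\le e^{-mpH+\Delta}$. Hoeffding's inequality for $\log P(X)$ and $\log P(X|Y)$ gives $P(G^c)\le2\varepsilon$. Set
$$K=\Delta+N\log m .$$
We will prove
$$\Delta^2K=\Omega\big(m^2\log(1/\varepsilon)\big).\tag{5}$$
We have $K=O(\Delta\log m)$ in general and $K=\Delta$ for DF codes. In both cases (5) forces $\Delta>m^{3/5}$, so $\Delta=n-m/r$ and the theorem follows.

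### 2) The relay's posterior is nearly a product

For a finite measure $\mu$ on triples $(x,z,w)$ with $x$ binary, define
$$\Phi(\mu)=\sum\mu(x,z,w)\log\frac{\mu(x|z,w)}{\mu(x|w)} .$$
Write $d_H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. For probability measures, $d_H^2\le D$.

**Lemma 3.** If $\mu$ and $\mu'$ have mass $O(1)$, then
$$\Phi(\mu)=O\big(\Phi(\mu')+d_H^2(\mu,\mu')\log m+1/m\big).$$

*Proof.* The function $\psi(s,t)=s\log(s/t)-s+t$ is within absolute constant factors of $(\sqrt s-\sqrt t)^2(1+\log^+(s/t))$. For $s,s'\in[0,1]$ and $t\in[1/(2m),1]$, it follows that
$$\psi(s,t)=O\big(\psi(s',t)+(\sqrt s-\sqrt{s'})^2\log m\big).\tag{6}$$
Indeed, for $s\le16t$ use the triangle inequality for square roots. For $s>16t$, the first term on the right suffices if $s'\ge s/4$, and the second suffices otherwise.

Let $\nu(x|w)=(1-1/m)\mu'(x|w)+1/(2m)$, with undefined conditionals chosen arbitrarily. Then
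$$\Phi(\mu)\le\sum_{z,w}\mu(z,w)\,D\big(\mu(\cdot|z,w)\,\|\,\nu(\cdot|w)\big).$$
The pairs with $\mu(z,w)>4\mu'(z,w)$ have total $\mu$-mass at most $4d_H^2(\mu,\mu')$, and each divergence is at most $\log(2m)$.

On the remaining pairs, sum (6) over $x$. The first terms contribute $O(\Phi(\mu')+1/m)$. For the second terms, the triangle inequality and the contraction of $d_H$ under marginalization give
$$\sum\mu(z,w)\,d_H^2\big(\mu(\cdot|z,w),\mu'(\cdot|z,w)\big)\le4d_H^2(\mu,\mu').\qquad∎$$

Call a law $Q$ of $(X,E)$ *admissible* if $Q(G)=1$ and $D(Q\|P)\le\kappa$.

**Lemma 4.** For every admissible $Q$ and every $t$,
$$\sum_iH_Q(X_i|A_t,Y)-H_Q(X|A_t,Y)=O(K).$$

*Proof.* All information quantities are under $Q$. Write $A=A_t$, $B=B_t$ and $W_i=(A,X^{i-1},Y_{i+1}^m)$.

*The two links.* On $G$, the string $B_n$ determines $X$. Hence $H(X|A,B)\le mH-tR_2+O(\Delta)$. Also $H(X|Y)\ge mpH-\Delta-\kappa$ and $H(A)\le ptR_2$. Therefore
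$$H(X|A,Y)\ge pH(X|A,B)-O(\Delta).\tag{7}$$
Under $P$, the law of $X_i$ given $(A,X^{i-1},Y)$ depends only on $(W_i,Y_i)$. Using it as a predictor under $Q$ gives the last inequality in
$$H(X|A,Y)\le\sum_iH(X_i|B,W_i,Y_i)\le\sum_iH(X_i|W_i,Y_i)\le H(X|A,Y)+\kappa .\tag{8}$$
The first inequality is the chain rule, since $B$ is a function of $(A,Y)$.

*Erased and unerased coordinates.* Define
$$d_i=\mathbb E\,D\big(Q_{E_i|X,B,E_{i+1}^m}\,\|\,\mathrm{Bern}(p)\big).$$
By the chain rule, $\sum_id_i\le\kappa+I(B;E|X)\le\kappa+N$.

Let $Z,W$ be functions of $(X,B,E_{i+1}^m)$, and let $\mu$ be the law of $(X_i,Z,W)$. For $e=0,1$, put $\mu_e=Q(\,\cdot\,,E_i=e)/P(E_i=e)$ on the same triples. The three measures have pairwise squared Hellinger distances $O(d_i)$. Moreover,
$$I(X_i;Z|W)=\Phi(\mu),\quad I(X_i;Z|W,Y_i)=p\Phi(\mu_1),\quad I(Y_i;Z|W)\ge(1-p)\Phi(\mu_0).$$
Lemma 3 gives
$$I(X_i;Z|W)=O\big(I(X_i;Z|W,Y_i)+d_i\log m+1/m\big),\tag{9}$$
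$$I(X_i;Z|W,Y_i)=O\big(I(Y_i;Z|W)+d_i\log m+1/m\big).\tag{10}$$
In particular, (8) and (9) imply
$$\sum_iI(X_i;B|W_i)=O(K).\tag{11}$$

Define $d_i'$ like $d_i$ but without $B$, so that $\sum_id_i'\le\kappa$. When $X_i$ is erased, predict it by $(1-1/m)Q(\cdot|W_i)+1/(2m)$. The logarithmic loss of this predictor is a function of $(X,E_{i+1}^m)$ bounded by $\log(2m)$. Pinsker's inequality therefore gives
$$H(X_i|W_i,Y_i)\le pH(X_i|W_i)+O\big(\sqrt{d_i'}\log m+1/m\big).\tag{12}$$
The error terms sum to $O(\sqrt{m\kappa}\log m)=O(\Delta)$.

*Combining the bounds.* Applying (11), (12), (8) and (7) in turn,
$$\sum_iH(X_i|B,W_i)\ge H(X|A,B)-O(K).$$
By the chain rule and the Csiszár sum identity, this says
$$\sum_iI(X_i;Y_{i+1}^m|A,B,X^{i-1})=\sum_iI(Y_i;X^{i-1}|A,B,Y_{i+1}^m)=O(K).$$
Now (10) yields $\sum_iI(X_i;X^{i-1}|A,B,Y_i^m)=O(K)$. Consequently,
$$\sum_iH(X_i|A,Y)\le\sum_iH(X_i|A,B,Y_i^m)\le\sum_iH(X_i|B,W_i,Y_i)+O(K),$$
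and (8) completes the proof. ∎

To compare different laws $Q$ with one fixed posterior, we reveal a few extra coordinates. Let $\mathcal R$ be a list of independent uniform indices in $\{1,\ldots,m\}$, whose length is uniform on $\{0,\ldots,\lceil\sqrt m\rceil-1\}$. It is independent of $(X,E)$. Define
$$\mathcal O_t=(A_t,Y,\mathcal R,X_{\mathcal R}),\qquad \pi_{t,i}=P_{X_i|\mathcal O_t},\qquad \pi_t=\prod_i\pi_{t,i}.$$

**Lemma 5.** For every admissible $Q$ and every $t$, we have $\mathbb E_QD(Q_{X|\mathcal O_t}\|\pi_t)=O(K)$.

*Proof.* The divergence is the sum of two parts. The first is the divergence of $Q_{X|\mathcal O_t}$ from the product of its marginals. Conditioning a product distribution on some coordinates leaves a product distribution. By the chain rule, the mean of this part is thus at most the quantity in Lemma 4.

The second part is $\sum_iD(Q_{X_i|\mathcal O_t}\|\pi_{t,i})$. Reveal $\lceil\sqrt m\rceil$ uniform coordinates one at a time. The expected divergences between the successive $Q$- and $P$-predictions sum to at most $\kappa$. Averaging over the step and the next index bounds the mean of the second part by $\kappa\sqrt m=O(K)$. ∎

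### 3) Choice of a time window

Let $\ell=\lceil C_1K\rceil$, where $C_1\ge1$ is a large constant chosen below. Until the final line of the proof, implied constants do not depend on $C_1$.

Divide time into $J=\lceil n/\ell\rceil=O(m/\ell)$ windows with endpoints $t_j=\min(j\ell,n)$. From now on, the subscript $j$ on $A$, $\mathcal O$ and $\pi$ stands for $t_j$. Let $M_j\le2e^{\ell R_1}$ be the number of strings the first link can carry in window $j$. Define
$$F_j=\log\big(M_jP(A_j|\mathcal O_{j-1})\big),\qquad g_{j,i}=\log\frac{\pi_{j,i}(X_i)}{\pi_{j-1,i}(X_i)},$$
$$V_j=\sum_i\big(\pi_{j,i}(1)-\pi_{j-1,i}(1)\big)^2 .$$
Here $F_j$ measures the first-link capacity wasted in the window, and $V_j$ measures the movement of the posterior. Note that $\mathbb Ee^{-F_j}\le1$. Expectations without a subscript are now under $P$.

**Lemma 6.** There is $c_1>0$ such that, for large $C_1$ and small $\varepsilon_0$, some window $j$ satisfies
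$$\mathbb E\min(V_j,\ell R_1)\ge c_1\ell,\qquad \sum_i\mathbb Eg_{j,i}=O(\ell),\qquad \mathbb E[F_j^+1_G]=O(\Delta\ell/m).$$

*Proof.* For each $i$, the sequence $\pi_{j,i}(1)$ is a martingale in $j$. Since $X$ can be estimated from $\mathcal O_J$ with error probability at most $\varepsilon$,
$$\sum_j\mathbb EV_j\ge(m-\sqrt m)\,pq(1-q)-\varepsilon m .$$
We show that little of this sum is lost by truncation.

The increments $z_j$ of a $[0,1]$-valued martingale satisfy $\mathbb E(\sum_jz_j^2)^2\le1$. To see this, expand the square and use $z_j^2\le1$, together with the bound $1/4$ on the conditional mean of any remaining sum of squares. By Cauchy–Schwarz,
$$\sum_j\mathbb E[V_j1_{G^c}]\le m\sqrt{2\varepsilon}.$$

On $G$, use the admissible law $Q=P(\cdot|G)$ and put $\mu_j=Q_{X|\mathcal O_j}$. Pinsker's inequality on each coordinate gives $V_j\le D(\mu_j\|\pi_j)+D(\mu_j\|\pi_{j-1})$. Also,
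$$D(\mu_j\|\pi_{j-1})=-\log Q(A_j|\mathcal O_{j-1})+\mathbb E_Q\Big[\log\frac{\mu_{j-1}(X)}{\pi_{j-1}(X)}\,\Big|\,\mathcal O_j\Big].$$
The excess of the first term over $\log M_j$ has positive part of mean at most $1$. The positive part of the second term has mean $O(K)$, by (4) and Lemma 5. Thus $\mathbb E_Q(V_j-\ell R_1)^+=O(K)$, and
$$\sum_j\mathbb E\min(V_j,\ell R_1)\ge pq(1-q)m-O\big(\sqrt m+m\sqrt\varepsilon+m/C_1\big).$$
Each of the $O(m/\ell)$ terms is at most $\ell R_1$. Hence $\Omega(m/\ell)$ windows have the first property.

The nonnegative numbers $\sum_i\mathbb Eg_{j,i}$ sum over $j$ to at most $m\log2$. Finally,
$$\sum_jF_j\le nR_1+\log P(X|\mathcal O_0)-\log P(X|\mathcal O_J).$$
On $G$, the first two terms sum to at most $O(\Delta)$, because the extra coordinates change $\log P(X|Y)$ by $O(\sqrt m)$. On $G$ the source also equals a fixed function of $\mathcal O_J$, so
$$\mathbb E[-1_G\log P(X|\mathcal O_J)]\le\max_{0\le s\le1}s\log(1/s)\le1 .$$
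Since $\mathbb EF_j^-\le1$ and $J=O(\Delta)$, we obtain $\sum_j\mathbb E[F_j^+1_G]=O(\Delta)$. Markov's inequality over the $\Omega(m/\ell)$ windows gives the other two properties simultaneously. ∎

### 4) Perturbing the erasures

Fix this window, and write $F=F_j$ and $g_i=g_{j,i}$. We will slightly increase the erasure probability of the coordinates learned in the window. If the waste were small, this would drive it well below zero, which is impossible.

*The perturbation.* Let $(\tilde E,\tilde{\mathcal R})$ be an independent copy of $(E,\mathcal R)$. A tilde denotes a quantity computed from this copy and the same $X$. Define
$$w_i=\min\{1,\ell R_1/\tilde V_j\}\,\big(\tilde\pi_{j,i}(X_i)-\tilde\pi_{j-1,i}(X_i)\big)^+,\qquad v_i=(1-e^{-\tilde g_i})^+ .$$
Then $0\le w_i\le1$ and $\|w\|^2\le\ell R_1$, in the Euclidean norm. Averaging over $X_i$ given $\tilde{\mathcal O}_j$ gives
$$\mathbb E\sum_iw_iv_i=\mathbb E\min(V_j,\ell R_1)\ge c_1\ell .\tag{13}$$
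Since $v_i^2\le\omega(\tilde g_i)$, (4) and Lemma 6 give
$$\mathbb E\|v\|^2+\mathbb E\|g^-\|^2=O(\ell).\tag{14}$$

Under $P_u$, leave the law of $(X,\mathcal R,\tilde E,\tilde{\mathcal R})$ unchanged, and draw the $E_i$ conditionally independently with probabilities $p_i=p+uw_i$. The functions $F$, $g_i$ and $\pi$ remain those defined by $P$. The likelihood ratio $\Lambda_u=dP_u/dP$ satisfies
$$\mathbb E\Lambda_u^4=\mathbb E\prod_i\big(1+O(u^2w_i^2)\big)\le e^{O(u^2\ell)} .$$
Choose $c_2>0$ small enough that $\mathbb E\Lambda_u^4\le\varepsilon^{-1/2}$ for
$$0\le u\le\delta:=\sqrt{c_2\log(1/\varepsilon)/\ell}.$$
As $\delta\to0$, the $p_i$ are valid probabilities. For $\mathcal G=G\cap\tilde G$, Cauchy–Schwarz gives
$$P_u(\mathcal G^c)^2\le\mathbb E[\Lambda_u^21_{\mathcal G^c}]\le2\varepsilon^{1/4}.\tag{15}$$

*The two copies learn nearly the same thing.* Let $Q=P_u(\cdot|\mathcal G)$. For small $\varepsilon_0$ we have $P_u(\mathcal G)\ge1/2$, so
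$$D(Q\|P)\le\log(4\,\mathbb E\Lambda_u^2)\le\kappa .$$
Under $Q$, the list $\mathcal R$ keeps its law and is independent of $(X,E,\tilde E,\tilde{\mathcal R})$. For $k\in\{j-1,j\}$, Lemma 5 therefore gives $\mathbb E_QD(Q_{X|\mathcal O_k}\|\pi_k)=O(K)$.

The $Q$-marginal of $(X,\tilde E,\tilde{\mathcal R})$ is at most twice that of $Q'=P(\cdot|\tilde G)$. By (4) and Lemma 5 for $Q'$,
$$\mathbb E_QD(Q_{X|\tilde{\mathcal O}_k}\|\tilde\pi_k)\le\log2+2\,\mathbb E_{Q'}\Big(\log\frac{Q'(X|\tilde{\mathcal O}_k)}{\tilde\pi_k(X)}\Big)^+=O(K).$$

Let $\mathcal I$ be the set of coordinates observed in neither copy, and let $\zeta_{k,i}=Q_{X_i|\mathcal O_k,\tilde{\mathcal O}_k}$. By the chain rule,
$$\mathbb E_QD\big(Q_{X,\tilde E,\tilde{\mathcal R}|\mathcal O_k}\,\big\|\,\pi_k\times P_{\tilde E,\tilde{\mathcal R}}\big)\le O(K)+\kappa .$$
Condition both measures on $(\tilde E,\tilde{\mathcal R})$ and the source bits these reveal. The second measure becomes the product of the $\pi_{k,i}$ over $\mathcal I$. The same argument applies with the copies exchanged, so
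$$\mathbb E_Q\sum_{i\in\mathcal I}\big[D(\zeta_{k,i}\|\pi_{k,i})+D(\zeta_{k,i}\|\tilde\pi_{k,i})\big]=O(K).$$

Now $g_i-\tilde g_i$ is a signed sum of the four corresponding log-likelihood ratios. Since $\omega(y_1+\cdots+y_4)\le16\sum_k\omega(y_k)$, (4) gives
$$\mathbb E_Q\sum_{i\in\mathcal I}\omega(g_i-\tilde g_i)=O(K).$$
Splitting the terms according to whether $|y_i|\le1$ shows that $\sum_iw_i|y_i|\le\|w\|(\sum_i\omega(y_i))^{1/2}+\sum_i\omega(y_i)$. We conclude that
$$\mathbb E_u\Big[1_{\mathcal G}\sum_{i\in\mathcal I}w_i|g_i-\tilde g_i|\Big]=O(\sqrt{\ell K}).\tag{16}$$

*The waste decreases.* Put $\tau=\delta\ell=\Omega(m^{3/10})$ and $\phi(u)=\mathbb E_u\min(F,\tau)$. By Bayes' rule, revealing an erased coordinate $i$ changes $F$ to $F+g_i$. Differentiating the product law of $E$ gives
$$-\phi'(u)=\mathbb E_u\sum_i\frac{w_iE_i}{p_i}\,\xi_i,\qquad \xi_i=\min(F+g_i,\tau)-\min(F,\tau).$$

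We always have $\xi_i\ge-g_i^-$, and we use this bound outside $\mathcal G$. If $F\le\tau-1$, we also have $\xi_i\ge\min(g_i,1)$. When $w_i>0$ we have $0<v_i\le\min(\tilde g_i,1)$, so the two bounds imply
$$\xi_i\ge v_i1\{F\le\tau-1\}-|g_i-\tilde g_i| .$$
We use this on $\mathcal G$ for $i\in\mathcal I$. Every other index with $w_iE_i>0$ belongs to $\mathcal R$. There are at most $\sqrt m$ such indices, and for them $\xi_i=0\ge v_i-1$.

The ratio $E_i/p_i$ has conditional mean one and is at most $1/p$. Also, $(w,v)$ has the same law under $P_u$ as under $P$. With $\mathcal E=\mathcal G^c\cup\{F>\tau-1\}$, (13) and (16) therefore give
$$-\phi'(u)\ge c_1\ell-O(\sqrt\ell)\,\mathbb E_u\big[1_{\mathcal E}\|v\|+1_{\mathcal G^c}\|g^-\|\big]-O(\sqrt{\ell K}).$$
By Cauchy–Schwarz and (14), $\mathbb E_u[1_{\mathcal E}\|v\|]=O(\sqrt{\ell P_u(\mathcal E)})$. By (14) and (15), $\mathbb E[\Lambda_u1_{\mathcal G^c}\|g^-\|]=O(\sqrt\ell\,\varepsilon^{1/8})$. Hence
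$$-\phi'(u)\ge c_1\ell-O(\ell)\Big(\varepsilon^{1/16}+C_1^{-1/2}+\sqrt{P_u(F>\tau-1)}\Big).\tag{17}$$

*Conclusion.* Since $\mathbb Ee^{F^-}\le2$, the variational formula for divergence gives
$$\mathbb E_uF^-\le D(P_u\|P)+\log2\le\kappa .$$
Thus
$$\phi(u)\ge-\kappa,\qquad P_u(F>\tau-1)\le\frac{\phi(u)+\kappa}{\tau-1}.$$
Take $C_1$ large and $\varepsilon_0$ small. By (17), there is a constant $c_3\in(0,c_1/4)$ such that $\phi'(u)\le-c_1\ell/2$ whenever $\phi(u)\le2c_3\tau$.

If $\phi(0)\le c_3\tau$, this differential inequality holds throughout $[0,\delta]$. It then gives $\phi(\delta)\le-c_1\tau/4<-\kappa$, a contradiction. By Lemma 6, therefore,
$$c_3\tau<\phi(0)\le2\varepsilon\tau+O(\Delta\ell/m).$$
For $\varepsilon_0\le c_3/4$ we obtain $\Delta=\Omega(\delta m)$. Substituting $\delta$ and $\ell$ proves (5). ∎

## Appendix B. Proof of Theorem 2: Forwarding Observed Corrections

Let $q=\Pr\{S_0=1\}$, and let $p$ be the erasure probability. Put $b=\lceil m^{2/3}\rceil$, $k_0=\lceil m^{1/6}\rceil$, $\eta=1/k_0$ and $\gamma=m^{-a-1}$.

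*Source code generation:* Set aside $k_0$ special blocks of length $b$. Apply Lemma 1 to each, with $U$ obtained by changing a $1$ to $0$ with probability $\eta$. Here $\lambda=O(\log m)$, so $\sigma=O(m^{1/3}\log^{3/2}m)$ and $\sigma\log m=o(\eta b)$. By (3),
$$\theta:=\frac{H(S_0|U)}{H(S_0)}=\frac{q\eta\log(1/\eta)}{H(S_0)}+O(\eta),\qquad h_1=h_2=1-\theta .$$

Call a position with $S_0=1$ and $U=0$ a *correction*. By Hoeffding's inequality, except with probability $O(\gamma)$, a special block has at most $(1-p)q\eta b+\sigma$ unerased corrections and at most $pq\eta b+\sigma$ erased ones. A set of at most $k$ positions can be described with $k\log(eb/k)+O(1)$ nats. On the second link, the two sets therefore take durations at most
$$(1-p)\theta b+O(\eta b)\qquad\text{and}\qquad p\theta b+O(\eta b).$$

*Encoding and decoding:* Let $L=(1-p)\theta bk_0=\Theta(b\log m)$. There are four phases, with nominal durations as stated.

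1. Send the coarse packets of the special blocks, each with durations $((1-\theta)b,(1-\theta)b)$. Both receivers recover the descriptions.
2. The relay compares these descriptions with its side information and sends all the unerased corrections. This is one packet with durations $(0,L)$.
3. Send the other $m-k_0b$ source samples as plain packets of lengths between $L/3$ and $L$.
4. Send the refinement of each special block to the relay, which forwards only the erased corrections. Each packet has durations $(\theta b,p\theta b)$.

The destination recovers each special block from its description and the two sets of corrections.

*Analysis of duration and probability of error:* The nominal second-link durations sum to $m$. Consider $\sum_{j\le k}\alpha_j-\sum_{j<k}\beta_j$. It is at most $b$ in phase 1, zero in phase 2, and at most zero in phase 3. At the $i$th packet of phase 4 it equals
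$$-L+(i-1)(1-p)\theta b+\theta b\le b .$$
Hence (1) is at most $m+b$.

The margins for the special blocks sum to $O(k_0\eta b)=O(b)$. Those for phase 3 sum to
$$O\big(m\sqrt{\log m/L}\big)=O(m/\sqrt b)=O(m^{2/3}).$$
There are $O(m^{1/3})$ packets, so the error probability is at most $m^{-a}$. ∎

## Appendix C. Proof of Theorem 4: Regular Encoding with Unequal Slots

We adapt the joint source-channel decoder of [1] to the schedule of Theorem 3. Write
$$I_{01}=I(X_0;Y_1|X_1),\qquad I_{02}=I(X_0;Y_2|X_1),\qquad I_{12}=I(X_1;Y_2).$$
Suppose first that $I_{12}>0$, and set
$$h'=h_1+(h_2-h_1)\frac{I_{02}+I_{12}}{I_{12}}>h_1 .$$
Erasing $U$ independently multiplies $h_1$, $h_2$ and $h'$ by a common factor, so we may assume $h'<1$.

*Source code generation and schedule:* Use Lemma 1 and the schedule in the proof of Theorem 3, with $h'$ replacing $h_2$ in the durations and in the choice of $\rho$. The nominal durations of a coarse packet satisfy
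$$\frac{\alpha I_{01}}r\ge LI(U;S_0|S_1),\qquad \frac{\alpha I_{02}+\beta I_{12}}r\ge LI(U;S_0|S_2).\tag{18}$$
For a refinement, the same inequalities hold with $LH(S_0|U,S_i)$ on the right. Extend each slot of block $k$ by $C'\sqrt{L_k\log(1/\gamma_k)}$ uses, with $C'$ a large constant. As before, the total length is at most $m/r+O(\sqrt{m\log(1/\varepsilon)})$.

*Channel code generation:* Generate independent codewords for every packet and every possible value of its index. The index of a refinement is the source block itself. For each time in the relay slot, draw a letter from $p(x_1)$. For each time in the source slot, draw a map from $\mathcal X_1$ to $\mathcal X_0$ whose value at $x_1$ has law $p(x_0|x_1)$. Idle times use publicly known letters and maps drawn in the same way.

*Encoding:* The relay sends the codewords of its decoded indices. The source applies its current map to the letter that the relay would send after correct decoding.

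*Decoding:* Both receivers decode the packets in order. During the source slot of a packet, the relay is idle or is sending an earlier packet, so its input is known at decoding time. Each receiver scores the indices in its list from Lemma 1. The relay sums $\imath(x_0;y_1|x_1)$ over the source slot. The destination sums $\imath(x_0;y_2|x_1)$ over that slot and $\imath(x_1;y_2)$ over the relay slot. Each selects the unique index whose score exceeds $\log(M/\gamma_k)$, where $M$ is the bound on its list size.

*Analysis of probability of error:* It suffices to take a union bound in the system where the relay always transmits correctly and all earlier indices are supplied to the decoders. The actual system agrees with this one until its first error. In this system the channel inputs are i.i.d. with law $p(x_0,x_1)$, conditionally on the source sequences and indices.

A wrong index has independent codewords, so the exponential of its score has mean at most one. The probability that any wrong listed index passes is therefore at most $\gamma_k$. By (18) and Hoeffding's inequality, the correct index fails with probability at most $\gamma_k$ when $C'$ is large. The total error probability is $O(\sum_k\gamma_k)$, which is at most $\varepsilon$ for small $c'$. Fixing the random choices gives a DF code.

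If $I_{12}=0$, then $I_{02}\ge rH(S_0|S_2)$. Let the relay send only publicly known letters, and send the whole source as one plain packet decoded by the destination alone. The same threshold test gives the stated length. ∎
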